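# K-means clustering after random matrix sparsification: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly sparsifying a data matrix makes the matrix-vector products in Lloyd's heuristic cheaper. Sinha (2018) studied the resulting loss in cluster quality for an $n\times d$ matrix, $n\ge d$, whose top $k/\epsilon$ squared singular values make up at most half of its squared Frobenius norm. He showed that $O(nk/\epsilon^9+d\log^4 n)$ entries suffice in expectation: with high probability, an optimal clustering of the sparse matrix is $(1+O(\epsilon))$-optimal for the original one. Approximate solutions transfer as well, under a further condition on the spectrum of the sparse matrix. We give a short proof of both parts of this theorem. It keeps the hypotheses, the sampling scheme and the success probability, gives smaller approximation factors, and improves $\epsilon^{-9}$ to $\epsilon^{-2}$. Beyond basic facts about singular values, it needs only the triangle, Cauchy–Schwarz and Markov inequalities. In particular, the required random matrix bound is proved rather than cited.

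## 1. Introduction

K-means clustering asks for a partition of $n$ points into $k$ groups that minimizes the total squared distance from the points to their group means. The usual method is the heuristic of Lloyd (1982). Each of its iterations multiplies the data matrix $\mathbf A\in\mathbb R^{n\times d}$ by $k$ vectors, and these products dominate the running time.

Earlier work lowers this cost in three main ways. The first skips distance computations that cannot change an assignment (Elkan, 2003). The second reduces the number of columns of $\mathbf A$ (Boutsidis et al., 2015; Cohen et al., 2015; Makarychev et al., 2019). The third replaces the rows by a coreset (Feldman et al., 2013). One can also keep the shape of $\mathbf A$ and discard most of its entries. Pourkamali-Anaraki & Becker (2017) do so after preconditioning. Sinha (2018) applies the sampling scheme of Achlioptas & McSherry (2007) and proves a relative error guarantee for clustering the sparse matrix $\tilde{\mathbf A}$.

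Sinha's proof, the only one of that theorem that we know of, passes through the best rank $m$ approximation $\tilde{\mathbf A}_m$, where $m=\lceil k/\epsilon\rceil$. It has four ingredients:

1. a long lemma that transfers solutions from $\tilde{\mathbf A}$ to $\tilde{\mathbf A}_m$;
2. the bound of Achlioptas & McSherry on the sampling noise, which rests on a count of closed walks and on Talagrand's inequality;
3. two lemmas showing that $\tilde{\mathbf A}_m$ is a nearly optimal low rank approximation of $\mathbf A$;
4. a theorem of Cohen et al. (2015) that turns such an approximation into a projection-cost preserving sketch.

We compare $\mathbf A$ with $\tilde{\mathbf A}$ directly. Minimizing the k-means cost is the same as maximizing $\|\mathbf{PA}\|_F$ over certain rank $k$ projections $\mathbf P$. Sparsification changes this norm by at most $\sqrt k\,\|\tilde{\mathbf A}-\mathbf A\|_2$, so ingredients 1, 3 and 4 reduce to a few lines. Ingredient 2 has a short proof too. Our contributions are as follows.

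- We prove the main theorem of Sinha (2018, Theorem 4) under its original hypotheses, with $O(nk/\epsilon^2+d\log^4n)$ expected non-zero entries. This answers the first open question of that paper.
- We prove the noise bound of Achlioptas & McSherry, with the same constants, without counting walks and without nets or concentration inequalities.

The method for the noise bound is borrowed. It treats a random matrix as an operator on vector-valued polynomials of low degree. Bandeira et al. (2026) develop this view for Gaussian matrices, and Meller (2026), extending work of Fang (2026), uses it for independent entries. Our expansion (4) and the iteration that follows it are as in Meller's Section 4. His general setting requires a net and a comparison of polynomial moments, whereas Cauchy–Schwarz is enough for our two-valued entries. Bounds of the same form go back to Bandeira & van Handel (2016). The deterministic part uses two standard devices, both found in Cohen et al. (2015): cancelling a term that does not depend on the projection, and bounding later singular values by the average of earlier ones.

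Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 contains the proof, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notation and linear algebra

Logarithms are natural. We assume that $n\ge d$, $n\ge2$ and $\mathbf A\ne\mathbf 0$. The singular values of a matrix $\mathbf M$ are $\sigma_1(\mathbf M)\ge\sigma_2(\mathbf M)\ge\cdots$, extended by zeros. Its best rank $t$ approximation $\mathbf M_t$ satisfies $\|\mathbf M_t\|_F^2=\sum_{i\le t}\sigma_i^2(\mathbf M)$. All projections are orthogonal. If $\mathbf P$ is a projection of rank at most $t$, then

$$\|\mathbf{PM}\|_F\le\|\mathbf M_t\|_F\le\sqrt t\,\|\mathbf M\|_2. \tag{1}$$

The first inequality is an equality when $\mathbf P$ projects onto the top $t$ left singular vectors of $\mathbf M$.

### 2.2. K-means clustering

Given a partition of the rows into $k$ clusters, let $\mathbf P$ be the projection onto the span of the cluster indicator vectors. Then $\mathbf{PM}$ replaces each row of $\mathbf M$ by its cluster mean. By Pythagoras, the k-means objective is

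$$\operatorname{cost}_{\mathbf M}(\mathbf P):=\|\mathbf M-\mathbf{PM}\|_F^2=\|\mathbf M\|_F^2-\|\mathbf{PM}\|_F^2. \tag{2}$$

Let $S$ be any non-empty set of such rank $k$ cluster projections. For $\gamma\ge1$, we call $\hat{\mathbf P}\in S$ a *$\gamma$-approximation for $\mathbf M$* if $\operatorname{cost}_{\mathbf M}(\hat{\mathbf P})\le\gamma\operatorname{cost}_{\mathbf M}(\mathbf P)$ for all $\mathbf P\in S$.

### 2.3. Random matrix sparsification

Put $b=\max_{i,j}|\mathbf A(i,j)|$ and $L=(8\log n)^4$. For a parameter $p>0$, the non-uniform scheme of Achlioptas & McSherry (2007) sets

$$\tau_{ij}=p\,\frac{\mathbf A(i,j)^2}{b^2},\qquad p_{ij}=\min\Big\{1,\ \max\big\{\tau_{ij},\sqrt{\tau_{ij}L/n}\big\}\Big\}. \tag{3}$$

Independently for each position, $\tilde{\mathbf A}(i,j)$ equals $\mathbf A(i,j)/p_{ij}$ with probability $p_{ij}$, and is zero otherwise. The cap at $1$, implicit in Sinha (2018), makes $p_{ij}$ a probability. We write $\mathbf N=\tilde{\mathbf A}-\mathbf A$ for the noise.

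Since $p_{ij}\le\tau_{ij}+L/n$, the expected number of non-zero entries of $\tilde{\mathbf A}$ is at most $p\|\mathbf A\|_F^2/b^2+dL$.

## 3. The algorithm

We analyze Sinha's algorithm without change.

**Algorithm 1.** *Input:* $\mathbf A$, $k$, $p$ and a $\gamma$-approximation algorithm for k-means.

1. Sample $\tilde{\mathbf A}$ with the probabilities (3).
2. Cluster the rows of $\tilde{\mathbf A}$ with the given algorithm.
3. Return the resulting partition, whose projection we denote by $\hat{\mathbf P}$.

## 4. Analysis of the algorithm

The analysis has two steps. First we show that $\|\mathbf N\|_2$ is small, which is the only use of probability. Then we show that noise of small spectral norm nearly preserves the difference in cost between any two clusterings. The main result combines the two.

### 4.1. Spectral norm of the noise

The following is the bound of Achlioptas & McSherry (2007), as quoted in Theorem 2 of Sinha (2018). A reader who accepts it can go straight to Section 4.2.

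**Lemma 1.** *For every $p>0$, with probability at least $1-n^{-19\log^3n}$ we have $\|\mathbf N\|_2\le4b\sqrt{n/p}$.*

*Proof.* The noise vanishes where $p_{ij}\in\{0,1\}$, so we consider only positions $e=(i,j)$ with $0<p_e<1$. If there are none, there is nothing to prove. Let $\delta_e$ be the indicator that $e$ is kept, and put

$$w_e=\frac{\mathbf A(e)}{p_e},\qquad s_e=w_e\sqrt{p_e(1-p_e)},\qquad \chi_e=\frac{\delta_e-p_e}{\sqrt{p_e(1-p_e)}}.$$

Then $\mathbf N(e)=w_e(\delta_e-p_e)=s_e\chi_e$. Let $w=\max_e|w_e|$ and $s=\max_e|s_e|$, so that $2s\le w$. The two lower bounds on $p_e$ in (3) give

$$s\le b/\sqrt p,\qquad w\le b\sqrt{n/(pL)}.$$

Fix $q=\lfloor L/16\rfloor$. Since $L\ge32$, we have $q\ge L/32$.

*Expansion.* The products $\chi_G=\prod_{e\in G}\chi_e$, over sets $G$ of positions, are orthonormal. Those with $|G|\le q$ span the polynomials of degree at most $q$ in the $\delta_e$. Take random vectors $\mathbf f\in\mathbb R^d$ and $\mathbf g\in\mathbb R^n$ whose coordinates are such polynomials. Write $f_j=\sum_Gf_j(G)\chi_G$ and

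$$\|\mathbf f\|^2:=\mathbb E\|\mathbf f\|_2^2=\sum_{j,G}f_j(G)^2,$$

and likewise for $\mathbf g$.

By independence, $\mathbb E[\mathbf N(e)\chi_G\chi_H]=0$ unless $G$ and $H$ agree outside $e$. If they do, it equals $0$, $s_e$ or $t_e:=\mathbb E[\mathbf N(e)\chi_e^2]$, according as $e$ lies in neither set, exactly one, or both. Also $|t_e|\le w$, because $|\mathbf N(e)|\le w$. Hence

$$\mathbb E[\mathbf g^\top\mathbf N\mathbf f]=\sum_G\sum_{e=(i,j)\in G}\Big(s_e\,g_i(G)f_j(G\setminus e)+s_e\,g_i(G\setminus e)f_j(G)+t_e\,g_i(G)f_j(G)\Big). \tag{4}$$

*The three sums.* Let $c_i(G)$ be the number of positions of $G$ in row $i$. Summing over the same pairs $(G,e)$ as in (4), Cauchy–Schwarz gives

$$\Big(\sum|g_i(G)f_j(G\setminus e)|\Big)^2\le\Big(\sum\frac{g_i(G)^2}{c_i(G)}\Big)\Big(\sum c_i(G)f_j(G\setminus e)^2\Big).$$

The first factor is at most $\|\mathbf g\|^2$. In the second, each non-zero $f_j(H)^2$ has total coefficient at most $\sum_{i=1}^n(c_i(H)+1)=n+|H|\le n+q$. So the first sum in (4) is at most $s\sqrt{n+q}\,\|\mathbf f\|\|\mathbf g\|$ in absolute value. Exchanging rows and columns, and using $d\le n$, gives the same bound for the second sum.

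For the third sum, Cauchy–Schwarz gives, for each $G$ with $|G|\le q$,

$$\sum_{(i,j)\in G}|g_i(G)f_j(G)|\le\sqrt q\,\Big(\sum_ig_i(G)^2\Big)^{1/2}\Big(\sum_jf_j(G)^2\Big)^{1/2}.$$

Applying Cauchy–Schwarz over $G$ bounds that sum by $w\sqrt q\,\|\mathbf f\|\|\mathbf g\|$. Altogether $|\mathbb E[\mathbf g^\top\mathbf N\mathbf f]|\le\lambda\|\mathbf f\|\|\mathbf g\|$, where

$$\lambda:=2s\sqrt{n+q}+w\sqrt q\ \le\ 2s\sqrt n+2w\sqrt q\ \le\ \tfrac52\,b\sqrt{n/p}.$$

*Iteration.* If $\mathbf f$ has degree less than $q$, we may take $\mathbf g=\mathbf{Nf}$, which gives $\|\mathbf{Nf}\|\le\lambda\|\mathbf f\|$. Likewise $\|\mathbf N^\top\mathbf g\|\le\lambda\|\mathbf g\|$ if $\mathbf g$ has degree less than $q$. Starting from each standard basis vector of $\mathbb R^d$, apply $\mathbf N,\mathbf N^\top,\mathbf N,\dots$ a total of $q$ times. Each step raises the degree by at most one, so

$$\mathbb E\|\mathbf N\|_2^{2q}\le\mathbb E\operatorname{tr}(\mathbf N^\top\mathbf N)^q=\mathbb E\,\big\|\underbrace{\cdots\mathbf N\mathbf N^\top\mathbf N}_{q\text{ factors}}\big\|_F^2\le d\lambda^{2q}.$$

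By Markov's inequality, the probability that $\|\mathbf N\|_2>4b\sqrt{n/p}$ is at most

$$d\,(5/8)^{2q}\le n\,2^{-L/32}\le n^{1-88\log^3n}\le n^{-19\log^3n}.\qquad\blacksquare$$

### 4.2. Relation between the clustering objectives of $\tilde{\mathbf A}$ and $\mathbf A$

**Lemma 2.** *Let $0<\epsilon<1/4$. Suppose that $\|\mathbf A_k\|_F\le1$ and $\|\mathbf N\|_2\le\epsilon/\sqrt k$. Then any two rank $k$ projections $\mathbf P,\mathbf Q$ satisfy*

$$\operatorname{cost}_{\mathbf A}(\mathbf Q)-\operatorname{cost}_{\mathbf A}(\mathbf P)\le\operatorname{cost}_{\tilde{\mathbf A}}(\mathbf Q)-\operatorname{cost}_{\tilde{\mathbf A}}(\mathbf P)+5\epsilon.$$

*Proof.* By (1), $\|\mathbf{PA}\|_F\le1$ and $\|\mathbf{PN}\|_F\le\epsilon$. The triangle inequality then gives

$$\big|\,\|\mathbf P\tilde{\mathbf A}\|_F^2-\|\mathbf{PA}\|_F^2\,\big|\le\epsilon(2+\epsilon)\le\tfrac52\epsilon,$$

and the same holds for $\mathbf Q$. Now use (2), noting that $\|\mathbf A\|_F^2$ and $\|\tilde{\mathbf A}\|_F^2$ cancel in the two differences. $\blacksquare$

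### 4.3. Main result

**Theorem 1.** *Let $\mathbf A\in\mathbb R^{n\times d}$ be non-zero, with $n\ge d$. Let $0<\epsilon<1/4$ and $m=\lceil k/\epsilon\rceil$, and assume that*

$$\sum_{i\le k/\epsilon}\sigma_i^2(\mathbf A)\le\tfrac12\|\mathbf A\|_F^2. \tag{5}$$

*Sample $\tilde{\mathbf A}$ according to (3), with*

$$p=\frac{Cnb^2k}{\epsilon^2\|\mathbf A\|_F^2}\qquad\text{for any }C\ge32.$$

*Then $\tilde{\mathbf A}$ has at most $Cnk/\epsilon^2+d(8\log n)^4$ non-zero entries in expectation. With probability at least $1-n^{-19\log^3n}$, the following hold for every set $S$ of rank $k$ cluster projections and every $\gamma$-approximation $\hat{\mathbf P}\in S$ for $\tilde{\mathbf A}$.*

*(i) If $\gamma=1$, then $\hat{\mathbf P}$ is a $(1+5\epsilon)$-approximation for $\mathbf A$.*

*(ii) If $\gamma=1+\epsilon_1$, where $0<\epsilon_1<1$ and*

$$\epsilon_1\sum_{i>m}\sigma_i^2(\tilde{\mathbf A})\le\sum_{i=m+1}^{m+k}\sigma_i^2(\tilde{\mathbf A}), \tag{6}$$

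*then $\hat{\mathbf P}$ is a $(1+\epsilon_1+13\epsilon)$-approximation for $\mathbf A$.*

*Proof.* The count of non-zero entries is in Section 2.3. Rescaling $\mathbf A$ changes neither $p$ nor the $p_{ij}$, so we may assume that $\|\mathbf A\|_F^2=2$. By Lemma 1, with the stated probability,

$$\|\mathbf N\|_2\le4b\sqrt{n/p}\le\epsilon/\sqrt k.$$

We work on this event.

Put $\ell=\lfloor k/\epsilon\rfloor$, so that $\ell\ge3k/(4\epsilon)\ge k$ and $\ell\le m\le\ell+1$. By (5), $\|\mathbf A_k\|_F\le\|\mathbf A_\ell\|_F\le1$. Fix $\mathbf P\in S$ and let

$$\Delta=\operatorname{cost}_{\tilde{\mathbf A}}(\hat{\mathbf P})-\operatorname{cost}_{\tilde{\mathbf A}}(\mathbf P).$$

Lemma 2 gives $\operatorname{cost}_{\mathbf A}(\hat{\mathbf P})\le\operatorname{cost}_{\mathbf A}(\mathbf P)+\Delta+5\epsilon$, while (1) and (2) give $\operatorname{cost}_{\mathbf A}(\mathbf P)\ge1$. It therefore suffices to show that $\Delta\le0$ in case (i), and that $\Delta\le\epsilon_1+8\epsilon$ in case (ii).

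In case (i), $\Delta\le0$ by the optimality of $\hat{\mathbf P}$.

In case (ii), $\gamma\Delta\le\epsilon_1\operatorname{cost}_{\tilde{\mathbf A}}(\hat{\mathbf P})\le\epsilon_1\|\tilde{\mathbf A}\|_F^2$. By (6) and $\epsilon_1<1$,

$$\epsilon_1\|\tilde{\mathbf A}\|_F^2\le\epsilon_1\|\tilde{\mathbf A}_\ell\|_F^2+\sum_{i=\ell+1}^{m+k}\sigma_i^2(\tilde{\mathbf A})\le(\epsilon_1+3\epsilon)\|\tilde{\mathbf A}_\ell\|_F^2.$$

The last step holds because the sum has at most $k+1\le3\epsilon\ell$ terms, each at most $\|\tilde{\mathbf A}_\ell\|_F^2/\ell$. Let $\mathbf Q$ project onto the top $\ell$ left singular vectors of $\tilde{\mathbf A}$. By (1),

$$\|\tilde{\mathbf A}_\ell\|_F\le\|\mathbf{QA}\|_F+\|\mathbf{QN}\|_F\le1+\epsilon\sqrt{\ell/k}\le1+\sqrt\epsilon.$$

Finally, $\epsilon_1(1+\sqrt\epsilon)^2=\gamma(\epsilon_1+\epsilon)-(\epsilon_1-\sqrt\epsilon)^2$ and $3(1+\sqrt\epsilon)^2<7$. Hence

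$$\gamma\Delta\le(\epsilon_1+3\epsilon)(1+\sqrt\epsilon)^2\le\gamma(\epsilon_1+\epsilon)+7\epsilon,$$

and so $\Delta\le\epsilon_1+8\epsilon$. $\blacksquare$

Theorem 1 contains Theorem 4 of Sinha (2018). The approximation factors there are

$$\frac{(1+2\epsilon)(1+11\epsilon)}{1-4\epsilon}\ge1+13\epsilon\qquad\text{and}\qquad\frac{(1+\epsilon_1+4\epsilon)(1+11\epsilon)}{1-4\epsilon}\ge1+\epsilon_1+15\epsilon,$$

and both exceed ours. The sampling parameter there is $p=c\,nb^2k/(\epsilon^9\|\mathbf A\|_F^2)$ for a sufficiently large constant $c$. This is the case $C=c\,\epsilon^{-7}$ of Theorem 1, which is allowed for every $c\ge1/512$. It gives $O(nk/\epsilon^9+d\log^4n)$ expected non-zero entries, as stated there.

We also recover Corollary 1 of that paper, without its restriction $\gamma\le2$.

**Corollary 1.** *Let $\mathbf A\in\mathbb R^{n\times d}$ be non-zero, with $n\ge d$, and let $0<\epsilon'<1$. Let $m\ge13k/\epsilon'$ be an integer with $\|\mathbf A_m\|_F^2\le\frac12\|\mathbf A\|_F^2$. Sample $\tilde{\mathbf A}$ according to (3), with $p\ge32nb^2m^2/(k\|\mathbf A\|_F^2)$. With probability at least $1-n^{-19\log^3n}$, the following holds for every $\gamma\ge1$ that satisfies (6) with $\epsilon_1=\gamma-1$: every $\gamma$-approximation for $\tilde{\mathbf A}$ is a $\gamma(1+\epsilon')$-approximation for $\mathbf A$.*

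*Proof.* For $\gamma<2$, apply Theorem 1 with $\epsilon=k/m$ and note that $\gamma+13\epsilon\le\gamma(1+\epsilon')$. For $\gamma\ge2$, observe that by (1) and (2) every clustering has cost between $\frac12\|\mathbf A\|_F^2$ and $\|\mathbf A\|_F^2$. Every clustering is thus a $2$-approximation for $\mathbf A$. $\blacksquare$

If $m=O(k/\epsilon')$ and $p$ is as small as the corollary permits, then $\tilde{\mathbf A}$ has $O(nk/\epsilon'^2+d\log^4n)$ non-zero entries in expectation.

## 5. Conclusion

Sinha's guarantee follows from one bound on the spectral norm of the noise and the triangle inequality, and the norm bound itself follows from Cauchy–Schwarz. This settles both questions at the end of Sinha (2018). The dependence on $\epsilon$ improves from $\epsilon^{-9}$ to $\epsilon^{-2}$. The restriction $\gamma\le2$ can be dropped, though only because hypothesis (5) already makes every clustering a $2$-approximation.

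We leave two questions open. (a) Under (5), is $\epsilon^{-2}$ the right dependence for this sampling scheme? (b) Our proof uses nothing about cluster projections except their rank. Can their special form reduce the factor $k$ in the number of entries?

## References

Achlioptas, D. and McSherry, F. Fast computation of low-rank matrix approximations. *Journal of the ACM*, 54(2), 2007.

Bandeira, A. S., Kunisky, D., Nizić-Nikolac, P., Pesenti, L., and Wang, R. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

Bandeira, A. S. and van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44(4):2479–2506, 2016.

Boutsidis, C., Zouzias, A., Mahoney, M. W., and Drineas, P. Randomized dimensionality reduction for k-means clustering. *IEEE Transactions on Information Theory*, 61(2), 2015.

Cohen, M. B., Elder, S., Musco, C., Musco, C., and Persu, M. Dimensionality reduction for k-means clustering and low rank approximation. In *STOC*, 2015.

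Elkan, C. Using the triangle inequality to accelerate k-means. In *ICML*, 2003.

Fang, Y. Dimension-free spectral norm bound for weighted Rademacher matrices. Preprint, Hexagon 2611.01405, 2026 (as cited in Meller, 2026).

Feldman, D., Schmidt, M., and Sohler, C. Turning big data into tiny data: constant-size coresets for k-means, PCA and projective clustering. In *SODA*, 2013.

Lloyd, S. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28(2), 1982.

Makarychev, K., Makarychev, Y., and Razenshteyn, I. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. In *STOC*, 2019.

Meller, R. Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522, 2026.

Pourkamali-Anaraki, F. and Becker, S. Preconditioned data sparsification for big data with applications to PCA and K-means. *IEEE Transactions on Information Theory*, 63(5), 2017.

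Sinha, K. K-means clustering using random matrix sparsification. In *ICML*, PMLR 80:4684–4692, 2018.
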